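# The Exact Round Complexity of QuadBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first prove a lower bound on the number of rounds needed by stagewise methods that build a majority vote by fitting the residuals of the quadratic loss. We then prove matching upper bounds for the four versions of QuadBoost. With a weak learner of edge $\gamma$, vanilla QuadBoost needs $\Theta(\gamma^{-2}\epsilon^{-1-1/q})$ rounds in the worst case to reach training error $\epsilon$, where $(2^q-1)/q=(2-\gamma)/(2-2\gamma)$. The best possible rule for weighting the voters only replaces the right-hand side by $1/(1-\gamma)$, and QuadBoost-$L_\infty$ attains this optimum. With the same weak learner, AdaBoost needs $O(\gamma^{-2}\log(1/\epsilon))$ rounds.

## 1 Introduction

The cost of boosting is governed by the number of calls made to the weak learner. If every call returns a classifier of weighted error at most $(1-\gamma)/2$, then AdaBoost [2] reaches training error $\epsilon$ after $O(\gamma^{-2}\log(1/\epsilon))$ calls. Fortier-Dubois, Laviolette, Marchand, Robitaille and Roy [1] proposed QuadBoost, which adds regularized weight rules to boosting with the quadratic loss [4]. They bounded its number of rounds by $1/\gamma^2$, with no dependence on $\epsilon$, under an assumption presented as equivalent to that of AdaBoost.

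Their assumption asks that each voter have correlation above $\gamma$ with the *unnormalized* residual $r$, however small $r$ has become. In contrast, asking for weighted error at most $(1-\gamma)/2$, with labels $\operatorname{sgn}(r)$ and weights $|r|$, means

$$\mathbb E[rh]\ \ge\ \gamma\,\mathbb E|r|, \tag{1}$$

where $\mathbb E$ averages over the training set. A learner that meets (1) for every $r$ is in particular a weak learner for AdaBoost. How many rounds does QuadBoost need with such a learner? Would a better choice of the voters' weights help?

We answer both questions up to constant factors. For $s\in[0,1]$, let $q=q(\gamma,s)>1$ solve

$$\frac{2^q-1}{q}\ =\ \kappa,\qquad\text{where }\ \kappa=\frac{2-s\gamma}{2-2\gamma}. \tag{2}$$

The solution exists and is unique, since the left side equals $\int_{1/2}^1v^{-q-1}dv$, which increases from $1$ to $\infty$ on $q\ge1$.

When each weight is $s>0$ times the least-squares weight, the worst-case number of rounds is

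$$\Theta\big(\gamma^{-2}\,\epsilon^{-1-1/q(\gamma,s)}\big).$$

The same formula with $s=0$ gives the optimum over *all* weight rules. For example, a weak learner with 25% error can force vanilla QuadBoost to take order $\epsilon^{-3/2}$ rounds, and no more. The constants remain uniform as $\gamma\to0$, where the exponent of $1/\epsilon$ tends to $2$.

## 2 A General Lower Bound for Stagewise Ensembles

We identify functions on a training set of $m$ examples with vectors in $\mathbb R^m$. The labels are $y\in\{\pm1\}^m$. The *mass* of a set $A$ of examples is $|A|/m$. We write $\mathbb E[g;A]=\mathbb E[g\mathbf 1_A]$ and set $\operatorname{sgn}(0)=1$.

A voter $h\in\{\pm1\}^m$ is *admissible* for $r$ if it satisfies (1). A *$\gamma$-weak learner* answers every query $r\in\mathbb R^m$ with an admissible voter. It may remember earlier queries.

A stagewise method starts from $f_0=0$. In round $t$ it queries $r_t=y-f_t$, receives $h_t$, and sets $f_{t+1}=f_t+\alpha_th_t$. A *weight rule* is any way of choosing $\alpha_t\in\mathbb R$ from the sample, the parameters and the history. Put

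$$\rho_t=\mathbb E[r_th_t],\qquad L_t=\mathbb E|r_t|,\qquad Q_t=\mathbb E r_t^2 .$$

The correlation $\rho_t$ is the quantity $\mu_j-M_j$ of [1]. The training error, which is the mass of $\{yf_t\le0\}$, is at most $\min(L_t,Q_t)$. Moreover,

$$Q_{t+1}=Q_t-2\alpha_t\rho_t+\alpha_t^2. \tag{3}$$

Throughout, we fix $\gamma_0\in(0,1)$ and $s\in[0,1]$, let $0<\gamma\le\gamma_0$, and put $\Gamma=1/(1-\gamma_0)$. Then $1<\kappa\le\Gamma$, so $q$ is bounded. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\gamma_0$ and $s$.

We treat two cases together:

- If $s=0$, the weight rule is arbitrary, and we put $\tau=0$.
- If $s>0$, the rule is $\alpha_t=s(\rho_t-\tau)_+$. Until Theorem 1 we assume $0\le\tau\le8\Gamma\epsilon$.

The first lemma shows that very large or negative weights cannot help. The learner *holds* an admissible voter $h$ by returning $h$ or $-h$ for as long as one of the two is admissible.

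**Lemma 1.** *Suppose that $h$ is held from a residual $r$ with $\rho=\mathbb E[rh]\ge\gamma L$, where $L=\mathbb E|r|$. If the hold ends, at residual $r'=r-\alpha h$, then*

$$0<\alpha\le\frac{\rho+\gamma L}{1-\gamma}\le2\Gamma\rho .$$

*If $r'$ and $h$ are both constant on a set $D$, then also*

$$\mathbb E|r'|\le2\Gamma\,\mathbb E[|r'|;D^c]. \tag{4}$$

*Proof.* When the hold ends,

$$|\rho-\alpha|=|\mathbb E[r'h]|<\gamma\,\mathbb E|r'|\le\gamma L+\gamma|\alpha|.$$

Since $\rho\ge\gamma L$, this excludes $\alpha\le0$ and gives the upper bound on $\alpha$. For (4), use $|\mathbb E[r'h]|\ge\mathbb E|r'|-2\mathbb E[|r'|;D^c]$. ∎

Our weak learner spends all its mistakes on a shrinking set of outliers. Their residuals grow while their number falls, so that $Q_t$ becomes much larger than $L_t$. Removing this quadratic risk then takes a long time, because each round can be made to remove only about $\gamma^2L_t^2$ of it.

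**The sample.** We choose $\eta>0$ sufficiently small in terms of $\gamma_0,s$, and then $\epsilon$ sufficiently small in terms of $\gamma_0,s,\eta$. The constants $c,C$ do not depend on $\eta$. Let $m\ge(\gamma\epsilon)^{-2}$ and define

$$B_*=(\eta^2/\epsilon)^{1/q},\qquad \omega(v)=2+\frac1v-\frac v{B_*},\qquad p(v)=\eta\,v^{-q-1}\omega(v)\quad(1\le v\le B_*).$$

We may assume $B_*\ge24\Gamma$. Then $\epsilon\le\eta^2$, $B_*\le1/\epsilon$, and $1/m\le\epsilon/B_*\le p(B_*)$. The function $\omega$ is decreasing with values in $[1,3]$, and $|(vp(v))'|\le C\eta v^{-q-1}$.

The sample has three parts.

- There are $2(\lfloor\epsilon m\rfloor+1)$ *twins*, half labelled $+1$ and half labelled $-1$. Their mass is at most $4\epsilon$.
- There are $\lceil20\Gamma\eta m\rceil$ *outliers*, labelled $+1$. Each has a level $b\in[3/2,B_*]\cup\{\infty\}$. The levels are chosen so that exactly $\lceil mp(v)\rceil$ outliers have $b>v$, for every $v\in[3/2,B_*]$.
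- The remaining examples, labelled $+1$, form the *core*. Its mass is $k=1-O(\eta)\ge3/4$.

Every voter we construct is constant on the core and constant on the twins. While only such voters have been returned, at least half of the twins are misclassified, so the training error exceeds $\epsilon$.

For an ensemble $f$ of such voters, let $e=-f$ on the twins and $e=y-f$ elsewhere. Call $x=|e|$ the *height* of an example, and put $\ell=\mathbb Ex$. Because the twins' labels are balanced, we have $\ell\le L\le\ell+4\epsilon$, and $Q-\mathbb Ex^2$ equals the mass of the twins. For the same reason, $\mathbb E[rh]=\mathbb E[eh]$ whenever $h$ is constant on the twins.

Given a set $A$ of outliers, let $h^A$ equal $-\operatorname{sgn}(e)$ on $A$ and $\operatorname{sgn}(e)$ elsewhere. Adding it with weight $\alpha\ge0$ changes $x$ to $x+\alpha$ on $A$ and to $|x-\alpha|$ elsewhere. With $U=\mathbb E[x;A]$, its correlation is $\rho=\ell-2U$. It is therefore admissible whenever

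$$(1-\gamma)\ell\ge2U+4\epsilon,\qquad\text{or equivalently}\qquad(1-\gamma)\rho\ge2\gamma U+4\epsilon. \tag{5}$$

**The first phase.** For the rest of the construction, $t$ counts *moves*, and $\alpha_t$ is the net weight added in move $t$. Put $B_t=1+\sum_{j<t}\alpha_j$. While $B_t\le B_*$, move $t$ uses the voter $h^{A_t}$ with

$$A_t=\{\text{outliers with }b>B_t\}.$$

If $s=0$, the voter is held. If $s>0$, the move is a single round. Let $t_*\le\infty$ be the first $t$ with $B_t>B_*$. We must show that all these voters are admissible.

An outlier is *released* at the first $t<t_*$ with $B_t\ge b$. Let $\bar b\ge b$ be that value of $B_t$, with $\bar b=\infty$ if there is none. Provided the weights are positive, the outlier has height $\min(B_t,2\bar b-B_t)$ as long as $B_t\le2\bar b$. We call it *active* during this period and *settled* afterwards.

Let $w_t$ be the height of the core and $Z_t$ the height of the twins. Let $X_t$ be the largest height of a settled outlier, or $0$ if there is none. Define

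$$\begin{aligned}
U_t&=\mathbb E[x_t;A_t],& W_t&=\mathbb E[x_t;\text{core or settled}],\\
V_t&=\mathbb E[x_t;\text{active or twin}]-2U_t-\tau,\qquad& \Delta_t&=(2-s)W_t-sV_t .
\end{aligned}$$

Then

$$\rho_t-\tau=W_t+V_t=\frac{2V_t+\Delta_t}{2-s}. \tag{6}$$

Error terms will be measured by $\delta_t=\eta^2B_t^{-q-1}+\epsilon$. The next lemma is where equation (2) arises.

**Lemma 2.** *Suppose that $\alpha_0,\dots,\alpha_{t-1}>0$ and $B_t\le B_*$. Then $\rho_t>\tau$, and*

$$V_t\ \ge\ 2(\kappa-1)U_t+\frac{\delta_t}{5\eta}\qquad\text{if }B_t\ge3/2. \tag{7}$$

*The voter $h^{A_t}$ is admissible if $B_t\le5/2$ or if $\Delta_t\ge-\delta_t/(5\eta)$.*

*Proof.* Write $B=B_t$. If $B<3/2$, then $w_t\ge2-B>1/2$. Hence $\ell_t\ge3/8$, whereas $U_t\le C\eta$. This gives (5) and $\rho_t>\tau$.

Suppose that $B\ge3/2$. The choice of levels gives

$$Bp(B)\le U_t\le Bp(B)+\epsilon. \tag{8}$$

Let $\pi(v)$ be the mass of the outliers with $b>v$. Since $\bar b\ge b$,

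$$\mathbb E[x_t;\text{active}]\ \ge\ \mathbb E\big[\min(B,(2b-B)_+);\text{outliers}\big]\ =\ 2\int_{B/2}^B\pi(v)\,dv .$$

If $B\le5/2$, the range of integration contains $[5/4,3/2)$, where $\pi\ge20\Gamma\eta$. Also $U_t\le4\eta$. The right side is thus at least $10\Gamma\eta\ge2\Gamma U_t+2\Gamma\eta$. This gives (5), and it gives (7) because $\delta_t\le2\eta^2$ and $\tau\le8\Gamma\eta^2$.

If $B>5/2$, then $\pi\ge p$ on the range of integration. We use

$$\int_{B/2}^Bv^{-q-1}dv=\kappa B^{-q},\qquad \omega(v)-\omega(B)\ge(B-v)\big(B^{-2}+B_*^{-1}\big).$$

These yield

$$2\int_{B/2}^Bp(v)\,dv\ \ge\ 2\kappa Bp(B)+\frac\eta4B^{1-q}\big(B^{-2}+B_*^{-1}\big)\ \ge\ 2\kappa Bp(B)+\frac{\delta_t}{4\eta},$$

where the last step uses $B^{1-q}\ge B_*^{1-q}$ and $\epsilon=\eta^2B_*^{-q}$. Since $2\kappa\epsilon+\tau\le C\delta_t$, inequality (7) follows from (8) for small $\eta$.

For all $B\ge3/2$, (7) shows that $V_t>0$, so $\rho_t>\tau$. Finally, (2) gives $4(\kappa-1)=2\gamma(2-s)/(1-\gamma)$. If $\Delta_t\ge-\delta_t/(5\eta)$, then (6) and (7) give

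$$\rho_t\ge\frac{2\gamma U_t}{1-\gamma}+\frac{\delta_t}{10\eta},$$

which implies (5). ∎

By induction, the first phase defines a sequence with $0<\alpha_t\le2\Gamma\rho_t$. For $s=0$, this holds because $\Delta_t=2W_t\ge0$, so each voter is admissible and Lemma 1 applies. For $s>0$, it follows from $\rho_t>\tau$ alone, and admissibility will be verified below.

We record three consequences. First, every height is at most $B_t$, so $B_{t+1}\le3\Gamma B_t$. In particular, $\epsilon\le C\eta^2B_t^{-q}$ for $t\le t_*$.

Second, an outlier not released before move $t\ge1$ has $b>B_{t-1}$, and a released active outlier has $B_t\le2\bar b<6\Gamma b$. All active outliers therefore have $b>B_t/(6\Gamma)$. Hence

$$\text{the active outliers have mass at most }C\eta B_t^{-q-1}\qquad(t\le t_*). \tag{9}$$

Third, the update of the heights gives

$$X_{t+1}\le\max(X_t-\alpha_t,\alpha_t),\qquad Z_{t+1}\le\max(Z_t,\alpha_t). \tag{10}$$

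When $s>0$, we have $\Delta_t=2W_t-\alpha_t$. The next lemma thus says that the examples already fitted oscillate with an average height of about half a step. This oscillation supplies part of the required edge, which is why the exponent depends on $s$.

**Lemma 3.** *Let $s>0$. If $5/2\le B_t\le B_*$, then*

$$|\Delta_t|\le C\delta_t,\qquad \max(w_{t+1},X_{t+1})\le\alpha_t\le C\eta B_t^{-q}.$$

*Proof.* By (3), $Q_t\le1$, so $\alpha_t\le1$ and $Z_t\le1$. Then (9) gives $|V_t|\le C\eta B_t^{-q}$. The function $B\mapsto\min(B,(2\bar b-B)_+)$ is $1$-Lipschitz. With (8), (9) and the bound on $(vp(v))'$, this gives

$$|V_{t+1}-V_t|\le C\eta B_t^{-q-1}\alpha_t+C\epsilon\qquad(3/2\le B_t,\ B_{t+1}\le B_*). \tag{11}$$

The right side is $O(\delta_t)$ whenever $\alpha_t=O(\eta)$.

*Start.* Let $t_1$ be the first $t$ with $B_t\ge5/2$. If there is none, there is nothing to prove. While $B_t\le3$, no outlier is settled, so $W_t=kw_t$ and

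$$w_{t+1}=|\theta w_t-sV_t|,\qquad\theta=1-sk\in[0,1-3s/4].$$

It follows that

$$w_t\le\theta^t+C\eta,\qquad\alpha_t\le sk\theta^t+C\eta,\qquad B_{t+1}\le2+C\eta(t+1).$$

Thus any $t$ with $B_t\le3$ and $B_{t+1}\ge9/4$ satisfies $t\ge c/\eta$, and hence $w_t,\alpha_t\le C\eta$. Consequently $B_{t_1}<3$, and at least $c/\eta$ moves have $B_t\in[9/4,5/2)$.

During these moves $V_t>0$. The map $w\mapsto|\theta w-sV_t|$ is then a $\theta$-contraction with fixed point $w_t^*=sV_t/(2-sk)$. By (11), this point shifts by $O(\eta^2)$ per move. Hence, for $t\in\{t_1-1,t_1\}$,

$$|w_t-w_t^*|\le C\theta^{c/\eta}+C\eta^2\le C\eta^2 .$$

Since $k=1-O(\eta)$ and $V_t=O(\eta)$, we obtain $|\Delta_t|\le C\eta^2\le C\delta_t$ at both times.

*Induction.* We prove that, for $t_1\le t<t_*$,

$$|\Delta_{t-1}|\le K\delta_{t-1},\qquad|\Delta_t|\le K\delta_t,\qquad X_t\le\alpha_{t-1}. \tag{12}$$

Here $K=K(\gamma_0,s)\ge1$ is chosen large, and then $\eta$ is chosen small. The constants below do not depend on $K$. The case $t=t_1$ was just proved.

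Assume (12) at time $t$. For $j\in\{t-1,t\}$, (7) gives $|\Delta_j|\le5K\eta V_j\le V_j$. By (6) and (7),

$$c\,\delta_j/\eta\le\alpha_j\le C\eta B_j^{-q}.$$

In particular $\delta_j\le(1+C\eta)\delta_{j+1}$. From (6), (11) and (12),

$$|\alpha_t-\alpha_{t-1}|+|\Delta_t|\le CK\delta_t\le\alpha_t/2 .$$

Therefore $w_t\le W_t/k=(\alpha_t+\Delta_t)/(2k)\le\alpha_t$ and $X_t\le2\alpha_t$. These imply $w_{t+1},X_{t+1}\le\alpha_t$.

Now sum the identity $|x-\alpha_t|=\alpha_t-x+2(x-\alpha_t)_+$ over the core and the settled outliers. The last term vanishes on the core. On the settled outliers, whose mass is $O(\eta)$, it is at most $CK\delta_t$. Its total contribution is thus at most $\delta_t$.

The remaining examples have mass at most $C\eta B_t^{-q-1}+4\epsilon$, and $\alpha_t$ times this mass is $O(\delta_t)$. Those that settle in this move end at height at most $\alpha_t$. Hence

$$W_{t+1}=\alpha_t-W_t+O(\delta_t).$$

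If $t+1<t_*$, we substitute $\alpha_t=s(W_t+V_t)$ and use (11) to get

$$\Delta_{t+1}=-(1-s)\Delta_t+O(\delta_t).$$

So $|\Delta_{t+1}|\le((1-s)K+C)(1+C\eta)\delta_{t+1}\le K\delta_{t+1}$, provided that $K\ge2C/s$ and $\eta$ is small. This completes the induction, which also established the other claims. ∎

**Lemma 4.** *Every voter of the first phase is admissible. If $t\le t_*$ and $B_t\ge4$, then*

$$L_t\le C\eta B_t^{-q},\qquad X_t\le\sqrt\eta\,B_t^{-q},\qquad Z_t\le2\Gamma .$$

*Proof.* Let $s>0$. Admissibility follows from Lemmas 2 and 3. Since $\alpha_{t-1}\le1$, Lemma 3 applies at time $t-1$. Together with (9) and $Z_t\le1$, it gives the bounds.

Let $s=0$. Admissibility was shown above. We prove the bounds for all $1\le t\le t_*$ by induction, starting from $X_1=0$ and $Z_1=\alpha_0\le2\Gamma$. Given the bounds on $X_t$ and $Z_t$, inequality (4) with $D$ the core gives

$$L_t\le2\Gamma\big(C\eta B_t^{-q}+C\eta X_t+4\epsilon(1+Z_t)\big)\le C\eta B_t^{-q}.$$

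If $t<t_*$, then $\alpha_t\le C\eta B_t^{-q}\le\sqrt\eta\,B_{t+1}^{-q}$. The function $\sqrt\eta\,B^{-q}$ is $1$-Lipschitz on $B\ge1$, so (10) gives the bounds on $X_{t+1}$ and $Z_{t+1}$. ∎

The first phase produces the exponent of $\epsilon$. The proof of the main theorem adds a second phase, which produces the factor $\gamma^{-2}$.

**Theorem 1.** *Fix $\gamma_0\in(0,1)$ and $s\in[0,1]$. There are $c,\epsilon_0>0$ such that the following holds for all $0<\gamma\le\gamma_0$, $0<\epsilon\le\epsilon_0$ and $m\ge(\gamma\epsilon)^{-2}$. Consider an arbitrary weight rule if $s=0$, or the rule $\alpha_t=s(\rho_t-\tau)_+$ with any $\tau\ge0$ if $s>0$. Then there are a sample of size $m$ and a $\gamma$-weak learner for which the training error exceeds $\epsilon$ throughout the first*

$$c\,\gamma^{-2}\epsilon^{-1-1/q(\gamma,s)}$$

*rounds.*

*Proof.* We use the sample above. On any query not covered by the strategy below, the learner returns $\operatorname{sgn}(r)$.

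First let $s>0$ and $\tau>8\Gamma\epsilon$. The learner always returns the constant voter $1$. Then $f_t$ is a constant in $[0,1]$, so $L_t\le\rho_t+8\epsilon$. The rule maintains $\rho_t\ge\min(\rho_0,\tau)\ge8\Gamma\epsilon$. This voter is therefore admissible forever, and the error stays above $\epsilon$.

In all other cases we run the first phase. If this phase or any hold lasts forever, we are done. Now fix $\eta$, and let $c',C'$ denote constants that may also depend on it. Every move takes at least one round, and $B_*\ge\eta^2\epsilon^{-1/q}$. It suffices to produce $c'B_*/(\gamma^2\epsilon)$ moves.

Since $B_{t+1}\le3\Gamma B_t$, some $B_t$ lies in $[B_*/(6\Gamma),B_*/2]$. By Lemma 4, all moves of the first phase from then on have weight at most $C'\epsilon$. So this phase has at least $c'B_*/\epsilon$ moves, which settles the case $\gamma>1/4$.

Let $\gamma\le1/4$. Let $G$ be the set of outliers active at time $t_*$, let $\nu$ be its mass, and put $g_t=\mathbb E[x_t;G]$. From now on, $X_t$ is the largest height of an outlier outside $G$. By (9) and Lemma 4, at time $t_*$ we have

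$$\nu\le C'\epsilon/B_*,\qquad L_{t_*},X_{t_*}\le C'\epsilon,\qquad Z_{t_*}\le2\Gamma,\qquad\mathbb Ex_{t_*}^2\le B_{t_*}L_{t_*}\le C'\epsilon B_* .$$

The outliers of level $\infty$ give $g_{t_*}\ge B_*p(B_*)\ge\epsilon/\eta\ge8\epsilon$.

*The second phase.* While $g_t\ge4\epsilon$, sort $G$ by increasing height. Let $A_t$ be the longest initial segment for which $h^{A_t}$ has correlation $\rho_t\ge2\gamma L_t$, and hold this voter. The empty segment qualifies, because $\ell_t\ge4\epsilon$ implies $2\gamma L_t\le(\ell_t+4\epsilon)/2\le\ell_t$.

Lemma 1 gives $0<\alpha_t\le2\rho_t$. By (3), $Q_t$ does not increase, and neither does $\mathbb Ex_t^2$. The Cauchy–Schwarz inequality then gives

$$g_t\le(\nu\,\mathbb Ex_t^2)^{1/2}\le C'\epsilon .$$

As long as $Z_t\le2\Gamma$, inequality (4) yields, for $t>t_*$,

$$\alpha_t\le2L_t\le4\Gamma\big(g_t+C\eta X_t+4\epsilon(1+Z_t)\big)\le C'\epsilon+X_t/2 .$$

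The resulting bound on $2L_t$ also holds at $t_*$. Since (10) still applies, induction shows that $X_t,L_t,\alpha_t\le C'\epsilon\le1$ and $Z_t\le2\Gamma$ throughout the phase.

It remains to show that $g_t$ decreases slowly. If $A_t=G$, it increases. Otherwise, let $\xi$ be the height of the next example in the ordering. By maximality of $A_t$, we have $\rho_t<2\gamma L_t+2\xi/m$. Since $\xi^2/m\le\mathbb Ex_t^2\le C'$ and $m^{-1/2}\le\gamma\epsilon$, this gives $\rho_t\le C'\gamma\epsilon$.

Let $u=-1$ on $A_t$ and $u=1$ on $G\setminus A_t$. Then $g_{t+1}\ge g_t-\alpha_t\mathbb E[u;G]$. The functions $u$ and $x_t$ are similarly ordered on $G$, so Chebyshev's sum inequality gives

$$g_t\,\mathbb E[u;G]\le\nu\,\mathbb E[x_tu;G]\le\nu\rho_t .$$

Consequently,

$$g_{t+1}^2\ \ge\ g_t^2+2g_t(g_{t+1}-g_t)\ \ge\ g_t^2-2\nu\alpha_t\rho_t\ \ge\ g_t^2-C'\gamma^2\epsilon^3/B_* .$$

Bringing $g_t^2$ from at least $64\epsilon^2$ to below $16\epsilon^2$ thus takes at least $c'B_*/(\gamma^2\epsilon)$ moves. ∎

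All the voters returned during these rounds are constant on the twins. Hence no other way of combining them afterwards reaches error $\epsilon$ either.

Lower bounds that apply to every booster, such as Freund's [3], are necessarily logarithmic in $1/\epsilon$. The closest polynomial lower bounds come from greedy approximation. Vanilla QuadBoost under (1) is the weak greedy algorithm of Temlyakov [9], with weakness $\gamma$, over the dictionary of all sign vectors. Livshitz and Temlyakov [10] proved lower bounds for the pure and weak greedy algorithms, and Klusowski and Siegel [11] found the sharp exponent of the pure one. Those results use specially built dictionaries in a Hilbert space and measure error in its norm. They do not address binary voters satisfying (1), the zero-one loss, or arbitrary weight rules.

Duffy and Helmbold [5] studied the relabelling and reweighting behind (1). Their geometric convergence rates, like those of Grubb and Bagnell [6], use an edge normalized by the Euclidean norm of $r$. Under (1), the inequality $L_t\ge\sqrt{Q_t/m}$ bounds that edge below by $\gamma/\sqrt m$, which gives $O(m\gamma^{-2}\log(1/\epsilon))$ rounds. This also explains why Theorem 1 needs a sample of size polynomial in $1/\epsilon$.

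## 3 Matching Upper Bounds for QuadBoost

We return to letting $t$ count rounds. The basic argument uses only that $\rho_t\ge\gamma\epsilon$ while the error exceeds $\epsilon$. By (3), vanilla QuadBoost then needs at most $\gamma^{-2}\epsilon^{-2}$ rounds.

Temlyakov's bound [9] for the weak greedy algorithm reads $Q_t\le(1+\gamma^2t)^{-\gamma/(2+\gamma)}$ in our setting. It improves the exponent of $1/\epsilon$ to $1+1/(1+\gamma)$. This does not match Theorem 1. Indeed, convexity gives $(2^{1+\gamma}-1)/(1+\gamma)\le1+\gamma/2$, so $q(\gamma,1)>1+\gamma$.

Following DeVore and Temlyakov [8], we control the product of the risk and a power of the total weight. To get the sharp power, we use a potential for each example, in the manner of drifting games [3, 13]. The potential is designed around the rise and fall of the outliers in Section 2.

**Lemma 5.** *Let $q=q(\gamma,s)$ and $B_t=1+\sum_{j<t}\alpha_j$. For any sample, any $\gamma$-weak learner, and any weights $0\le\alpha_j\le\rho_j$,*

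$$B_t^{q-1}Q_t\ \le\ C\Big(1+\sum_{j<t}\alpha_j(\alpha_j-s\rho_j)_+B_j^{q-1}\Big).$$

*Proof.* We have $|r_t|\le B_t$ and $\alpha_t\le\rho_t\le L_t\le\sqrt{Q_t}\le1$. Define

$$\Psi(x,b)=\int_0^x(b+v)^{q-1}(x-v)\,dv,\qquad\Phi_t=\mathbb E\,\Psi(|r_t|,B_t).$$

Then $\Phi_0\le C$ and $\Phi_t\ge\frac12B_t^{q-1}Q_t$. Differentiation and integration by parts give

$$\partial_x\Psi=\frac{(b+x)^q-b^q}{q},\qquad\partial_b\Psi=\partial_x\Psi-xb^{q-1}.$$

Since $\partial_x\Psi$ is convex in $x$, we have $\partial_x\Psi\le\kappa xb^{q-1}$ for $0\le x\le b$.

Fix a round and an example, and drop the index $t$. For $\beta\in[0,\alpha]$, let $x=|r-\beta h|$, $b=B+\beta$ and $F(\beta)=\Psi(x,b)$. Then

$$\begin{aligned}
F'&=-xb^{q-1},&F''&\le b^{q-1}&&\text{where $x$ decreases},\\
F'&=2\partial_x\Psi-xb^{q-1},\quad&F''&\le4(b+x)^{q-1}-3b^{q-1}\quad&&\text{where $x$ increases}.
\end{aligned}$$

Both expressions for $F'$ vanish at $x=0$, so $F'$ is continuous. Since $b+x\le B+|r|+2\alpha\le4B$ and $B\ge1$, in both cases

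$$F'(0)\le B^{q-1}\big(\kappa(|r|-rh)-|r|\big),\qquad F''\le B^{q-1}\big(1+C(|r|+\alpha)\big).$$

We integrate twice and average over the examples, using $\alpha_t\le L_t$:

$$\Phi_{t+1}-\Phi_t\le\alpha_tB_t^{q-1}\Big((\kappa-1)L_t-\kappa\rho_t+\frac{\alpha_t}2\Big)+C\alpha_t^2B_t^{q-1}L_t .$$

By (1) and (2),

$$(\kappa-1)L_t-\kappa\rho_t\le\Big(\frac{\kappa-1}{\gamma}-\kappa\Big)\rho_t=-\frac{s\rho_t}{2}.$$

Put $d_t=\sqrt{Q_t}-\sqrt{Q_{t+1}}\ge0$. By (3), $\alpha_t^2\le Q_t-Q_{t+1}\le2d_t\sqrt{Q_t}$. Hence $\alpha_t^2B_t^{q-1}L_t\le4d_t\Phi_t$, and

$$\Phi_{t+1}\le(1+Cd_t)\Phi_t+\tfrac12\alpha_t(\alpha_t-s\rho_t)_+B_t^{q-1}.$$

Since $\sum_td_t\le1$, iterating this inequality proves the lemma. ∎

**Theorem 2.** *Let $0<\gamma\le\gamma_0$ and $0<\epsilon<1$. Use the rule $\alpha_t=\min(\rho_t,\gamma\epsilon)$ if $s=0$, or the rule $\alpha_t=s(\rho_t-\tau)_+$ with $0\le\tau\le\gamma\epsilon/2$ if $s>0$. For every sample and every $\gamma$-weak learner, the training error is at most $\epsilon$ at some round*

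$$t\le C\gamma^{-2}\epsilon^{-1-1/q(\gamma,s)}.$$

*Proof.* While the error exceeds $\epsilon$, we have $\rho_t\ge\gamma\epsilon$, so $c\gamma\epsilon\le\alpha_t\le\rho_t$. Unless error $\epsilon$ is reached earlier, the first time $t$ with $B_t\ge\epsilon^{-1/q}$ therefore satisfies $t\le C\gamma^{-1}\epsilon^{-1-1/q}$. At this time $B_t\le2\epsilon^{-1/q}$.

The sum in Lemma 5 is zero if $s>0$. If $s=0$, it is at most $\gamma\epsilon B_t^q\le C$. In both cases $Q_t\le C\epsilon^{1-1/q}$.

By (3), every later round that starts with error above $\epsilon$ lowers the quadratic risk by at least $c\gamma^2\epsilon^2$. There can be at most $C\gamma^{-2}\epsilon^{-1-1/q}$ such rounds. ∎

Theorems 1 and 2 give the worst-case number of rounds, for small $\epsilon$, of each algorithm in [1].

**Vanilla QuadBoost:** The rule is $\alpha_t=\rho_t$, and the number of rounds is $\Theta(\gamma^{-2}\epsilon^{-1-1/q(\gamma,1)})$. Lemma 5 also relates the two quantities in the risk bound of [1]: it gives $Q_t\le C(1+\|\boldsymbol\alpha\|_1)^{1-q}$. This trade-off is sharp, because $Q_t\ge B_t^2p(B_t)\ge\eta B_t^{1-q}$ throughout the first phase of our construction.

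**QuadBoost-$L_1$:** The rule is $\alpha_t=(\rho_t-\lambda)_+$. For $\lambda\le\gamma\epsilon/2$, the number of rounds has the same order as for the vanilla version. No value of $\lambda$ improves on this order.

**QuadBoost-$L_2$:** The rule is $\alpha_t=\rho_t/(1+\lambda)$. For fixed $\lambda$, the number of rounds is $\Theta(\gamma^{-2}\epsilon^{-1-1/q(\gamma,s)})$ with $s=1/(1+\lambda)$. The exponent strictly decreases as $\lambda$ grows.

**QuadBoost-$L_\infty$:** The rule is $\alpha_t=\min(\rho_t,\alpha_{\max})$. With $\alpha_{\max}=\gamma\epsilon$, the number of rounds is $\Theta(\gamma^{-2}\epsilon^{-1-1/q(\gamma,0)})$. By Theorem 1, this is optimal among all weight rules, up to a constant factor.

### 3.1 Changing the earlier weights

Theorem 1 concerns methods that keep earlier weights fixed while they query the learner. It does not cover the optional re-weighting step of [1].

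Some such restriction is necessary. Suppose that after each vanilla round we multiply the whole ensemble by the scalar that minimizes the quadratic risk, as in Petrova's rescaled greedy algorithm [12]. Then $\mathbb E[r_tf_t]=0$, so $Q_t=\mathbb E[r_ty]\le L_t$. It follows that $Q_{t+1}\le Q_t-\gamma^2Q_t^2$, and hence $Q_t\le1/(1+\gamma^2t)$.

Thus $O(\gamma^{-2}\epsilon^{-1})$ rounds suffice with rescaling. Feldman [7] obtained $O(\gamma^{-2}\epsilon^{-1}\log(1/\epsilon))$ rounds by truncating the ensemble to $[-1,1]$ after every round. Theorem 1 shows that, for each fixed $\gamma<1$, both modifications are polynomially faster in the worst case than every stagewise weight rule.

## 4 Numerical Values and an Example

Table 1 lists the exponent $1+1/q$ obtained by solving (2). For small edges,

$$1+\frac1{q(\gamma,s)}=2-\frac{(2-s)\gamma}{4\ln2-2}+O(\gamma^2).$$

| Edge $\gamma$ | Vanilla and $L_1$ | Best weight rule ($L_\infty$) |
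|---|---|---|
| $\to0$ | $\to2$ | $\to2$ |
| $1/10$ | $1.88$ | $1.79$ |
| $1/3$ | $1.64$ | $3/2$ |
| $1/2$ | $3/2$ | $1.38$ |
| $8/11$ | $4/3$ | $1.25$ |

*Table 1: Exponent of $1/\epsilon$ in the worst-case number of rounds. Fractions are exact.*

Like the guarantee for AdaBoost, these exponents refer to the worst $\gamma$-weak learner. A small example shows that polynomial dependence on $1/\epsilon$ persists when the learner always returns the best voter of a fixed class.

Take three groups of positive examples, of masses $1-2d$, $d$ and $d$, where $d=2\epsilon\le1/4$. The voters are the six non-constant sign patterns on these groups. Each constant pattern is a sum of three voters, so the best voter always satisfies (1) with $\gamma=1/3$.

The first vanilla round leaves residual $2-2d$ on one small group, and $Q_1\le4d$. From then on, the residuals on the small groups are at most $2$ in absolute value. Since $\mathbb E[r_th_{t-1}]=0$, the large group contributes at most $4d$ to $L_t$. Hence $\alpha_t\le L_t\le8d$ for $t\ge1$. A group is misclassified while its residual is at least $1$, so the error exceeds $\epsilon$ for $\Omega(1/\epsilon)$ rounds.

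We do not determine the exact exponent for best-voter learners. For a symmetric class that meets (1) for every $r$, the vector $\gamma y$ lies in the convex hull of the voters. The theorem of [8] then gives $Q_t\le\gamma^{-2}t^{-1/3}$ for vanilla QuadBoost, so that exponent is at most $3/2$.

## 5 Conclusion

Under a normalized edge assumption, the worst-case number of rounds of QuadBoost is $\Theta(\gamma^{-2}\epsilon^{-1-1/q})$, with $q$ given by (2). The slowdown arises because the weak learner can concentrate the quadratic risk on a few examples with large residuals. Shrinking the weights improves the exponent, and capping them gives the best exponent available to any stagewise rule. Even this exponent exceeds $1$ for every $\gamma<1$, whereas the dependence of AdaBoost on $1/\epsilon$ is logarithmic.
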